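# Edge-Optimal Fast Converging Reconstruction of Phylogenetic Trees in the CFN Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When sequences are too short to resolve a whole phylogenetic tree on $n$ taxa, one would like to recover as many edges as possible while reporting no false ones. Adaptive fast converging algorithms do this for all edges of weight at least $w$, given $\exp(O(\mathrm{depth}))\cdot\log n/w^2$ sites. However, the weight of an edge does not determine how hard it is to find. Depending on the tree around it, the true requirement can be as small as about $1/w$.

In this paper we determine the sequence length $k$ required for each individual edge of each tree in the Cavender–Farris–Neyman (CFN) model, up to a factor of $\exp(O(\mathrm{depth}))\cdot\mathrm{polylog}(nk)$. It is $1/I(e)$, where $I(e)$ is the mean square of the posterior probability that a site changes state along $e$. Order $1/I(e)$ sites are needed even if the rest of the tree is known. Conversely, a single algorithm returns, with high probability, no false edges and every edge for which $k$ exceeds $1/I(e)$ by the above factor. No bounds on weights, degrees or diameter are assumed. The result concerns sequence length: the algorithm does not run in polynomial time.

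## 1 Introduction.

A phylogenetic reconstruction algorithm receives $k$ aligned sites from $n$ taxa and reports edges of the tree along which they evolved. An edge is identified with the split it induces on the taxa. We work in the CFN model of binary sequences, and ask how many sites are needed to report a given edge reliably.

Erdős, Steel, Székely and Warnow [6] showed that the requirement for an entire tree can be bounded in terms of its shortest edge and its *depth*, which may be far smaller than its diameter. Gronau, Moran and Snir [11] pointed out that a few very short edges should not prevent the recovery of all the others. Their *adaptive fast converging* algorithm reports no false edges, and recovers an edge of weight $w$ once
$$k\ \ge\ \exp(O(\mathrm{depth}))\cdot O(\log n)/w^2. \tag{1}$$
Daskalakis, Mossel and Roch [5] obtained a similar guarantee and extended it to forests. The goal set in [11] is to recover as many edges as the data allow. The bound (1) meets this goal only if $1/w^2$ is the right price for an edge.

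The inverse square is necessary for four taxa with fixed pendant edges [17, 8]. Larger trees can behave differently. Consider two large stars, with pendant edges of weight 1, whose centers are joined by an edge of small weight $w$. A majority vote in each star almost always reveals the state at its center. Hence nearly every change along the central edge is visible, and one expects about $1/w$ sites to suffice. Yet any four taxa, examined alone, require order $1/w^2$ sites.

Now replace the stars by arbitrary trees. The taxa which carry the signal may be numerous and remote. They may also be joined by edges much shorter than $w$, whose arrangement cannot be learned. It is not clear that their information can be used without risking false edges. This suggests the following benchmark.

**Definition 1.1.** An algorithm is *reliable* if on every tree it reports no false edge with probability at least $2/3$. Let $k^*(T,e)$ be the least sequence length at which some reliable algorithm, possibly designed for $T$, reports the internal edge $e$ of $T$ with probability at least $2/3$. An algorithm is *edge-optimal fast converging* if on every tree $T$, with probability at least $1-1/n$, it reports no false edge and reports every internal edge satisfying
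$$k\ \ge\ k^*(T,e)\cdot\big(\exp(\mathrm{depth}(T))\ln(nk)\big)^{O(1)}.$$

We show that such an algorithm exists, and we identify $k^*$ up to the same factor. Define the *information* of $e=(u,v)$ by
$$I(e)=\mathbb E\Big[\Pr\big(u,v\text{ have different states}\mid\text{states of all taxa at this site}\big)^2\Big].$$
Theorems 8.2 and 8.3 state that $k^*(T,e)\ge 1/(18I(e))$, and that one algorithm reports $e$ whenever
$$k\ \ge\ \big(\exp(\mathrm{depth}(T))\ln(nk)\big)^{O(1)}\big/\,I(e). \tag{2}$$
All implied constants are absolute. The lower bound holds even for deciding whether $e$ is contracted when everything else is known. Thus, within this factor, finding an edge in an unknown tree costs no more sites than testing it in a known one. For whole trees, the comparison of testing with finding was raised in [18]. Related information measures for individual branches appear in [9, 8].

If $p_e$ is the changing probability of $e$, then $p_e^2\le I(e)\le p_e$. So (2) contains (1) up to polylogarithmic factors, and can nearly halve its exponent in $1/w$ (Proposition 8.4). For weights in $(0,g]$ with $g$ fixed, the factor in (2) is at most $n^{O(g)}\mathrm{polylog}(nk)$. It is polylogarithmic for almost all uniform or Yule–Harding topologies, whose depth is then $O(\log\log n)$ [6].

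The result has two limitations. First, the algorithm uses exhaustive search (Section 9). Second, (2) keeps the exponential dependence on depth, which cannot be dropped from it in general (Section 8.2). Consequently, it does not replace the logarithmic bounds known for deep trees whose weights are bounded away from zero and lie below the Kesten–Stigum threshold [14, 4, 13, 15].

Section 2 fixes notation, and Section 3 outlines the algorithm. Section 4 collects tools for comparing channels. Section 5 shows that a constant fraction of $I(e)$ passes through few lineages near $e$. Section 6 learns nearly lossless summaries of the subtrees below these lineages. Section 7 turns the summaries into a partial quartet oracle in the sense of [11]. Sections 8 and 9 give the sequence length and the running time.

## 2 Definitions and Notations.

**Trees:** The tree $T$ has taxon set $S$ with $|S|=n\ge4$, internal degrees at least three, and positive weights inducing a metric $d$. Edges are viewed as segments, and a *point* is a vertex or an interior point of an edge. A *clade* is one side of a split. $T(X)$ is the tree induced on $X\subseteq S$. The depth $D=\mathrm{depth}(T)$ is the least number such that from every vertex, through each incident edge, some taxon is reached within distance $D$.

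A tree *displays* $aa'|bb'$ if an edge separates $a,a'$ from $b,b'$. We use two standard facts [16], which also hold when zero weights are allowed. If $d(a,a')+d(b,b')<d(a,b)+d(a',b')$, then $aa'|bb'$ is displayed. If all quartets across a bipartition are displayed, then it is a split.

**The model:** At each site every point $z$ has a uniform state $\sigma_z\in\{\pm1\}$. Edge-disjoint paths change state independently, and a path of weight $s$ does so with probability $p(s)=(1-\exp(-2s))/2$. We have $p(s)\le s$, and $p(s)\ge s/2$ for $s\le1/2$. Write $c(x,y)=\mathbb E[\sigma_x\sigma_y]=\exp(-2d(x,y))$. Sites are independent.

**Orientation:** When an internal edge $e=(u,v)$ is fixed, both of its sides are directed away from it. For a point $z$ on either side, $S(z)$ is the set of taxa at or below $z$. It contains a taxon within distance $D$ of $z$.

**Information:** For data $Y$ from one site, let $I(e;Y)=\mathbb E[\Pr(\sigma_u\ne\sigma_v\mid Y)^2]$. Adding data cannot decrease this quantity. For $U\subseteq S$ we write $I(e;U)$ when $Y=\sigma_U$, so that $I(e)=I(e;S)$. The Hellinger distance is given by $h(P,P')^2=\sum(\sqrt P-\sqrt{P'})^2$.

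## 3 Basics of the Algorithm.

The algorithm collects quartets and closes the collection under the rule
$$aa'|bb',\ \ aa'|b'b''\ \Longrightarrow\ aa'|bb''\qquad(b\ne b''),$$
which is one of the dyadic rules used in [6]. The rule is valid in every tree, since the path from $b$ to $b''$ lies in the union of the paths from $b$ to $b'$ and from $b'$ to $b''$.

A collection *certifies* a nontrivial bipartition if its closure contains all quartets across it. A collection of displayed quartets certifies only true splits. These can be listed in polynomial time by adding the taxa one at a time [2].

Call a quartet $aa'|bb'$ across $e$ *tight* if $d(a,a'),d(b,b')\le2D$.

**Lemma 3.1.** A collection containing all tight quartets across $e$ certifies $e$.

*Proof.* For each vertex $z$, fix a nearest taxon $x(z)\in S(z)$. If $z'$ is a child of $z$, then $x(z)$ and $x(z')$ are both within $D$ of $z$. Hence on each side of $e$, the graph joining taxa at distance at most $2D$ is connected. Apply the rule along simple paths in one graph, and then in the other. ∎

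The algorithm has one integer parameter $\Lambda\ge\max\{8,\ln(nk)\}$. Put $\theta=1/\Lambda$ and $\delta_0=\exp(-150)$. With the absolute integer constant $C_0$ of Lemma 5.2, set
$$N=\Lambda^{C_0},\qquad \delta=\frac{\delta_0}{1000N^2},\qquad m=\Big\lceil\frac{\Lambda^2}{\delta}\Big\rceil,\qquad \varepsilon=\frac{\delta}{2m},$$
$$J=\Big\lceil\frac{6\Lambda}{\delta}\Big\rceil,\qquad \eta=\frac\delta J,\qquad H=\Big\lceil\frac{144m\Lambda^4}{\eta^3}\Big\rceil,\qquad M=2Nm+4.$$
Each of these lies between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. We call $\Lambda$ *adequate* if $\Lambda\ge\exp(2D+2)$ and $k\ge\Lambda^{C}$, where $C$ is a sufficiently large absolute constant. In that case, points within distance $D+1$ have correlation at least $\theta$. Adequacy is needed for finding edges, but not for avoiding false ones.

**Procedure Reconstruct$(\Lambda)$:** Divide the sites into $J+2$ batches of $k'=\lfloor k/(J+2)\rfloor$ sites. If $k'=0$, report nothing.

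1. Compute empirical correlations $\hat c$ on the first batch, and let $\tau=\sqrt{8\ln(nk)/k'}$. Collect $aa'|bb'$ whenever $\hat c(a,a')\hat c(b,b')-\hat c(a,b)\hat c(a',b')>4\tau$. The *known clades* are the singletons and the sides of the splits certified by this collection.
2. Using the next $J$ batches, learn a *summary* $\phi_B$ for every known clade $B$. This is a function of $\sigma_B$ (Section 6).
3. Using the last batch, collect all quartets returned by the oracle of Section 7.
4. Report the splits certified by all the collected quartets.

Step 1 provides a guarantee of the type (1), which we verify for completeness.

**Lemma 3.2.** With probability at least $1-1/(3nk)$, all errors $|\hat c-c|$ are at most $\tau$. On this event, step 1 collects only displayed quartets. If also $\Lambda$ is adequate, it collects every tight quartet whose central path has weight at least $\varepsilon$. Hence it certifies every internal edge of weight at least $\varepsilon$.

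*Proof.* The first claim follows from Hoeffding's inequality. The tested difference then has error at most $4\tau$, which gives the second. For a tight quartet with central weight $t\ge\varepsilon$, the true difference is
$$c(a,a')c(b,b')(1-\exp(-4t))\ \ge\ \theta^4\varepsilon\ >\ 8\tau .$$
Now apply Lemma 3.1. ∎

From now on we condition on this event. In particular, there are at most $3n$ known clades.

## 4 Comparing Channels.

A *channel* $W$ is a pair $(W^+,W^-)$ of distributions on a finite set, describing an output given an input state. Let $V_\rho(W)$ be the variance of the posterior probability of $+$ when its prior is $\rho$. Explicitly,
$$V_\rho(W)=\rho^2(1-\rho)^2\chi_\rho(W),\qquad \chi_\rho(W)=\sum\frac{(W^+-W^-)^2}{\rho W^++(1-\rho)W^-}.$$
Write $W'\succeq W$ if $V_\rho(W')\ge V_\rho(W)$ for all $\rho\in(0,1)$. This is the classical "less noisy" order in its $\chi^2$ form [12]. It holds whenever $W$ is a *garbling* of $W'$, that is, when it can be simulated from the output of $W'$.

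We write $L_sW$ for $W$ preceded by an edge of weight $s$. For a point $z$, let $W(z,t)$ be the channel from $\sigma_z$ to the taxa of $S(z)$ at distance less than $t$ from $z$.

**Lemma 4.1 (Substitution).** Let $Y$ be the output of $W$ on $\sigma_z$. Suppose that, given $\sigma_z$, $Y$ is independent of the pair formed by an event $G$ and other data $y$. Put $\rho=\Pr(\sigma_z=+\mid y)$ and $\alpha_\pm=\Pr(G\mid y,\sigma_z=\pm)$.

1. We have
$$\mathbb E\big[\Pr(G\mid y,Y)^2\big]=\mathbb E_y\big[\Pr(G\mid y)^2+(\alpha_+-\alpha_-)^2V_\rho(W)\big]. \tag{3}$$
2. Replacing $Y$ by a function $Y'$ of $Y$ decreases (3) by at most $3\,\mathbb E|X-X'|$. Here $X=\mathbb E[\sigma_z\mid Y]$, $X'=\mathbb E[\sigma_z\mid Y']$, and these expectations are taken with a uniform input.

*Proof.* We have $\Pr(G\mid y,Y)=\alpha_+Q+\alpha_-(1-Q)$, where $Q=\Pr(\sigma_z=+\mid y,Y)$. This gives part 1.

For part 2, let $\beta_\pm=\Pr(y,\sigma_z=\pm)$. The left side of (3) equals $\mathbb E\,\Psi(X)$, where
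$$\Psi(x)=\sum_y\frac{\big(\alpha_+\beta_+(1+x)+\alpha_-\beta_-(1-x)\big)^2}{\beta_+(1+x)+\beta_-(1-x)}.$$
The function $\Psi$ does not depend on the channel. Each summand has derivative at most $3(\beta_++\beta_-)$ in absolute value, so $\Psi$ is 3-Lipschitz. ∎

By part 1, replacing the channel at a point by a less noisy one cannot decrease $I(e;\cdot)$. Taking $G$ to be the event that a root has state $+$, under any prior, shows that such a replacement also makes every enclosing channel less noisy.

We use the *stringy tree lemma* of Evans, Kenyon, Peres and Schulman [7], in the form of [19, Theorem 8]. Let $W_1,\dots,W_r$ be symmetric channels, such as those from a point of a CFN tree to a set of taxa. Let $\otimes$ denote independent use on a common input. The lemma states that $L_s(\bigotimes_iW_i)$ is a garbling of $\bigotimes_iL_sW_i$. Applying it at each vertex, from the bottom up, gives the following.

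**Lemma 4.2.** Let $W$ be the channel formed by a rooted CFN tree with symmetric channels $W_i$ at its leaves. Let $W'$ be obtained by replacing each $W_i$ by some $W_i'\succeq L_sW_i$. Then $W'\succeq L_sW$.

Thus losses expressed as extra edge weight do not add up across branches. Measuring loss in this way follows Yu and Polyanskiy [19]. The next lemma puts a small additive loss into this form.

**Lemma 4.3.** Suppose that $\|W^+-W^-\|_1\ge2\theta$, and that $V_\rho(W')\ge V_\rho(W)-\eta^3\theta^2/8$ for all $\rho$. Then $W'\succeq L_\eta W$.

*Proof.* Let $p=p(\eta)\ge\eta/2$ and $\rho'=(1-p)\rho+p(1-\rho)$. Direct substitution gives $\chi_\rho(L_\eta W)=(1-2p)^2\chi_{\rho'}(W)$. Since $\rho'\ge(1-p)\rho$ and $1-\rho'\ge(1-p)(1-\rho)$, we have $\chi_\rho(W')\ge(1-p)\chi_{\rho'}(W')$.

Since $\rho'(1-\rho')\ge p/2$, the hypothesis gives $\chi_{\rho'}(W')\ge\chi_{\rho'}(W)-4p\theta^2$. By Cauchy–Schwarz, $\chi_{\rho'}(W)\ge4\theta^2$. Hence $\chi_\rho(W')\ge(1-2p)\chi_{\rho'}(W)\ge\chi_\rho(L_\eta W)$. ∎

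**Lemma 4.4.** Let $0<t\le1/10$. Suppose that at least $\Lambda^2/t$ taxa each have correlation at least $\theta$ with $z$, and that any two of their paths from $z$ share weight at most $t$. Then $\sigma_z$ can be guessed from these taxa with error probability at most $6t$, the same for both states.

*Proof.* Given $\sigma_z$, the average of $\sigma_x/c(x,z)$ over these taxa has mean $\sigma_z$ and variance at most $\exp(4t)-1+t\le6t$. Take its sign, breaking ties at random, and apply Chebyshev's inequality. ∎

## 5 Reducing the Number of Lineages Near an Edge.

In this section $\Lambda$ is adequate and $e=(u,v)$ satisfies $I(e)\ge1/k$. Hence $\ln(1/p_e)\le\Lambda$. The reduction described here is used only in the analysis.

We measure how subtrees screen one another by the Bhattacharyya coefficient $Z(W)=\sum\sqrt{W^+W^-}$. It is used for a related purpose in [1]. This coefficient is multiplicative under $\otimes$ and does not decrease under garbling. For a single edge of weight $s$ it equals $\zeta(s)=2\sqrt{p(1-p)}$, where $p=p(s)$. The identity $((1-p)a+pb)(pa+(1-p)b)=p(1-p)(a+b)^2+(1-2p)^2ab$ gives
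$$Z(L_sW)\le\zeta(s)+Z(W). \tag{4}$$

**Lemma 5.1.** Let $U\subseteq S$, let $x$ be a point at or below a point $z$, and let $U'=U\setminus S(x)$. The taxa of $U'$ below $z$ lie in subtrees hanging off the path from $z$ to $x$. Let $\Pi$ be the product of $Z$ over the channels from this path to these groups of taxa.

1. $I(e;U)-I(e;U')\le\exp(-d(z,x))$.
2. Suppose that a path of weight $s>0$ ending at $z$ separates $z$ from $U\setminus S(z)$. Let $Z_0$ be the coefficient of the channel from $z$ to $U\cap S(z)$. Then
$$I(e;U)-I(e;U')\ \le\ \Big(1+\frac{2Z_0}{\zeta(s)}\Big)^2\frac{\Pi}{\zeta(s)}\;I(e;U).$$

*Proof.* Use the notation of Lemma 4.1 with $G=\{\sigma_u\ne\sigma_v\}$ and $y=\sigma_{U\setminus S(z)}$. The removed taxa are a garbling of $\sigma_x$, so it suffices to bound the gain from revealing $\sigma_x$.

Fix $y$, and let $\omega$ be the data in the hanging subtrees. The $2\times2$ matrix $\Pr(\sigma_z=i,\omega,\sigma_x=j\mid y)$ is a product of $\mathrm{diag}(\rho,1-\rho)$, edge matrices, and diagonal likelihood matrices. Its determinant is therefore
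$$\det=\rho(1-\rho)\exp(-2d(z,x))\prod_iW_i^+(\omega_i)W_i^-(\omega_i).$$
Let $\gamma_\pm$ be its column sums, so that $\det\le\gamma_+\gamma_-$. The contribution of $\omega$ to the gain in $V_\rho$ is
$$\frac{\det^2}{\gamma_+\gamma_-(\gamma_++\gamma_-)}\le\tfrac12\sqrt{\det}.$$
Summing over $\omega$ and using (3), we get
$$I(e;U)-I(e;U')\le\tfrac12\exp(-d(z,x))\,\Pi\;\mathbb E_y\big[(\alpha_+-\alpha_-)^2\sqrt{\rho(1-\rho)}\big]. \tag{5}$$
This proves part 1.

In part 2 we have $\sqrt{\rho(1-\rho)}\ge\zeta(s)/2$. Hence (5) is at most $\Phi\Pi/\zeta(s)$, where $\Phi=\mathbb E_y[\rho\alpha_+^2+(1-\rho)\alpha_-^2]$.

Write $Q=\Pr(\sigma_z=+\mid\sigma_U)=1/(1+R^2)$ with $R\ge0$. Given $y$ and $\sigma_z=+$, the mean of $R$ is $Z_0\sqrt{(1-\rho)/\rho}\le2Z_0/\zeta(s)$. Since $Q\ge(1+R)^{-2}$, Jensen's inequality gives
$$\mathbb E[Q^2\mid y]=\rho\,\mathbb E[Q\mid y,\sigma_z=+]\ \ge\ \rho\,(1+2Z_0/\zeta(s))^{-2}.$$
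The symmetric bound holds for $1-Q$. Therefore $I(e;U)\ge\mathbb E[\alpha_+^2Q^2+\alpha_-^2(1-Q)^2]\ge\Phi\,(1+2Z_0/\zeta(s))^{-2}$. ∎

The *$t$-tips* of a point $z$ are the points at distance exactly $t$ below $z$, together with the taxa of $S(z)$ at distance less than $t$. The sets $S(x)$, over these tips $x$, partition $S(z)$.

**Lemma 5.2.** There is an absolute constant $C_0$ with the following property. One can retain at most $N=\Lambda^{C_0}$ of the $\delta_0$-tips of each of $u$ and $v$, so that the set $U$ of taxa below the retained tips has $I(e;U)\ge I(e)/4$.

*Proof.* Treat the two sides in turn. While $t\ge2$ tips remain on the current side, delete a tip if this reduces the information by a fraction at most $t^{-2}$. Since $\prod_{t\ge2}(1-t^{-2})=1/2$, at least a quarter of the information survives both sides. It remains to bound the number $t\ge2$ of tips left when the process stops, say on the side of $u$.

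Root the tree spanned by $v$ and these tips at $v$. Suppress vertices of degree two, and resolve the others by edges of weight zero. The top edge $f_*$ contains $e$. For an edge $f$, let $Z(f)$ and $Z_0(f)$ be the coefficients of the channels to the retained taxa below $f$, from its upper and lower end respectively. Let $\zeta(f)$ be the coefficient of $f$ itself.

Put $\lambda(f)=-\ln Z(f)$, which is finite. The upper end of every $f\ne f_*$ is within $D+1$ of a retained taxon below $f$. Hence $\lambda(f)\ge\lambda_0:=\theta^2/2$. Also $Z(f_*)\ge\zeta(e)\ge p_e$, so $\lambda(f_*)\le\Lambda$.

Consider a downward path $f_0,\dots,f_r$ ending at a tip, and let $g_j$ be the sibling of $f_j$. Let $\mu(f_0)$ be the maximum of $\sum_{j=1}^r\lambda(g_j)$ over all such paths from $f_0$. Put $\Delta=9\ln t$. We claim that
$$\mu(f)\le\lambda(f)+\Delta\quad\text{for every edge }f. \tag{6}$$
For a given path, let $\Pi_i=\prod_{j=1}^iZ(g_j)$. Define $a_i=\zeta(f_i)\Pi_i$ for $0\le i\le r$, and $a_{r+1}=\Pi_r$. Iterating (4) gives
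$$\Pi_iZ_0(f_i)\le\sum_{l>i}a_l,\qquad Z(f_0)\le\sum_{l\ge0}a_l.$$
Let $a_i$ be the largest term, and note that $r\le t-1$. If $i\le r$, then $\zeta(f_i)>0$ and $Z_0(f_i)\le t\zeta(f_i)$. The tip was not deleted, so Lemma 5.1(2) at $f_i$ gives $t^{-2}<(3t)^2\Pi_r/a_i$. Thus $a_i\le9t^4\Pi_r$, which also holds if $i=r+1$. Hence $Z(f_0)\le9t^4(t+1)\Pi_r\le t^9\Pi_r$, proving (6).

By (6), an edge $f$ with children $f',f''$ satisfies
$$\mu(f)\ \ge\ \mu(f')+\max\{\lambda_0,\ \mu(f'')-\Delta\}. \tag{7}$$
Call $f$ *light* if $\mu(f)<2\Delta$. Descendants of light edges are light. An edge $f$ which is not light has at most $(\mu(f)-\Delta)/\lambda_0$ topmost light edges below it. This is immediate if both of its children are light, and otherwise follows from (7) by induction. So there are at most $\Lambda/\lambda_0$ topmost light edges in all.

Finally, we count the tips below a light edge $f$. Call an edge of its subtree *big* if it is $f$ or has at least $m_0=\lceil\Lambda^2/\delta_0\rceil$ tips below it. By Lemma 4.4, every big edge $g\ne f$ has $Z(g)\le2\sqrt{6\delta_0}$, and so $\lambda(g)\ge72$. A downward path from $f$ therefore has at most $2\Delta/72=(\ln t)/4$ big siblings. It also has at most $2\Delta/\lambda_0+1$ edges.

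It follows that the big edges are covered by at most $t^{1/4}$ such paths. Hence $f$ has at most $2m_0(2\Delta/\lambda_0+1)t^{1/4}$ tips below it. Altogether $t=O(\Lambda^7t^{1/4}\ln t)$, which gives $t=O(\Lambda^{14})$. ∎

**Corollary 5.3.** There are at most $2N$ points $z_i$ within distance $\delta_0$ of $e$, none below another, with the following property. Let $Y_i=\sigma_{z_i}$ if $z_i$ is a taxon. Otherwise, let $Y_i$ be the output of $L_{13\delta}W(z_i,3\Lambda)$ on $\sigma_{z_i}$. Then $I(e;(Y_i)_i)\ge I(e)/16$.

*Proof.* Measure levels on each side by the distance from $e$. The tree spanned by the retained tips on one side has fewer than $N$ branching vertices. So one of the intervals $((j-1)\delta_0/N,\ j\delta_0/N]$, $1\le j\le N$, contains no branching level. Let the $z_i$ be the points at level $j\delta_0/N$ on the paths to the retained tips, together with the retained tips of smaller level. The latter are taxa.

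The set $\bigcup_iS(z_i)$ contains $U$, so its information is at least $I(e)/4$. Remove, one at a time, the taxa at distance at least $3\Lambda$ from their $z_i$. By Lemma 5.1(1), this costs at most $n\exp(-3\Lambda)\le I(e)/8$.

Each $z_i$ which is not a taxon ends a path of weight $\delta_0/N$ from whose interior no observed taxon branches off. Applying $L_{13\delta}$ amounts to lengthening this path. This multiplies each of its transition probabilities by a factor in $[1-\xi,1+\xi]$, where $\xi=26N\delta/\delta_0\le1/(12N)$. There are at most $2N$ such paths. The information $\sum_Y\Pr(\sigma_u\ne\sigma_v,Y)^2/\Pr(Y)$ is thus multiplied by at least $(1-\xi)^{6N}\ge1/2$. ∎

## 6 Learning Summaries of Subtrees.

The subtrees below the points $z_i$ may contain almost all the taxa. We now compress them without resolving their short edges.

Let $\mathcal A=\{i/H:-H\le i\le H\}$. A *formula* is a binary tree of gates, each an arbitrary map $\mathcal A^2\to\mathcal A$, whose leaves are inputs or constants. Summaries are learned in rounds. A singleton always has $\phi^j_{\{x\}}=\sigma_x$. Every other known clade starts with $\phi_B^0=0$.

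**Procedure Learn_Summaries:** For $j=1,\dots,J$, take a fresh batch of sites and do the following for every known clade $B$ with $|B|>1$.

1. Choose $x\notin B$ and $x'\in B$ which maximize $\hat c(x,x')$.
2. Among the formulas $\phi$ with inputs $\{\phi^{j-1}_{B'}:B'\subseteq B\text{ known}\}$, let $\phi^j_B$ minimize
$$\text{empirical mean of }(\sigma_x-\phi)^2\ +\ (\text{number of gates})/H^2.$$

Return $\phi_B=\phi_B^J$.

The size penalty ensures that no small formula adds much to the chosen one. This idea comes from work on multicalibration and omnipredictors [10, 3]. We combine it with Lemmas 4.2 and 4.3 to keep the errors from growing with the number of branches.

**Lemma 6.1.** Let $\Lambda$ be adequate, and fix $e$. For every point $z$ on a side of $e$, one of the following holds.

1. There are $m$ taxa in $S(z)$, within $D+\delta$ of $z$, any two of whose paths from $z$ share weight at most $\delta$.
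2. $S(z)$ is partitioned into fewer than $m$ known clades, each containing a taxon within $D+\delta$ of $z$. Each of them is a singleton, or equals $S(z')$ for a vertex $z'$ at distance at least $\delta/2$ below $z$.

*Proof.* If $z$ has at least $m$ $\delta$-tips, choose a nearest taxon below each of $m$ of them.

Otherwise, fewer than $m$ branchings occur at distance less than $\delta$ below $z$. So the second half of every downward path of weight $\delta$ from $z$ has a segment of weight at least $\varepsilon$ inside one edge. Take the topmost edges of weight at least $\varepsilon$ whose lower ends are at least $\delta/2$ below $z$. Their clades are known by Lemma 3.2. Add the uncovered taxa as singletons. These taxa are $\delta$-tips, and every chosen edge has a $\delta$-tip on or below it. This gives the bound on the number of clades, and the definition of depth gives the bound on distances. ∎

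**Lemma 6.2.** Let $\Lambda$ be adequate, and put $s_j=12\delta+j\eta$. With probability at least $1-1/(3nk)$, the following hold for all internal edges $e$ and all $0\le j\le J$.

- $(A_j)$ If $z$ is a vertex and $B=S(z)$ is known, then the channel from $\sigma_z$ to $\phi_B^j$ is $\succeq L_{s_j}W(z,j\delta/2)$.
- $(B_j)$ For every point $z$ on a side of $e$, there are at most $m$ disjoint known clades in $S(z)$, each containing a taxon within $D+\delta$ of $z$, such that the channel from $\sigma_z$ to their round-$j$ summaries is $\succeq L_{s_j}W(z,(j+1)\delta/2)$.

*Proof.* Comparison with the constant 0 shows that each chosen formula has at most $H^2$ gates. Given the earlier batches, there are at most $\exp(\Lambda^{O(1)})$ formulas with at most $H^2+m$ gates. By Hoeffding's inequality, with the stated probability, each of them has empirical risk within $H^{-2}$ of its true risk $\mathbb E(\sigma_x-\phi)^2$, for all clades and rounds. The rest of the proof is an induction on this event. Statement $(A_0)$ is trivial.

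*$(A_j)$ implies $(B_j)$.* Use the taxa or clades given by Lemma 6.1. In case 1, Lemma 4.4 guesses $\sigma_z$ with error at most $6\delta\le p(s_j)$. Every channel of the form $L_{s_j}W$ is a garbling of this guess.

In case 2, a taxon of $S(z')$ at distance less than $(j+1)\delta/2$ from $z$ is at distance less than $j\delta/2$ from $z'$. Singletons are observed exactly. So the claim follows from $(A_j)$ and Lemma 4.2.

*$(B_j)$ implies $(A_{j+1})$.* Put $W=L_{s_j}W(z,(j+1)\delta/2)$. We may assume that $|B|>1$ and that $W$ observes some taxon. It then observes a nearest one, so $\|W^+-W^-\|_1\ge2\theta$.

Arrange the summaries given by $(B_j)$ along a binary resolution of the true tree joining their clades. At each branching vertex, place a gate which outputs the conditional mean of the state there given the two inputs, rounded to $\mathcal A$. This is a formula $\psi$ with fewer than $m$ gates. By Lemma 4.1(2), each gate reduces $V_\rho$ at $z$ by at most $3/H$. Identifying a statistic with its channel from $\sigma_z$, we get
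$$V_\rho(\psi)\ge V_\rho(W)-3m/H\quad\text{for all }\rho.$$

Let $\phi=\phi_B^{j+1}$, $X=\mathbb E[\sigma_z\mid\phi,\psi]$ and $X'=\mathbb E[\sigma_z\mid\phi]$. Some pair of taxa across the edge of $B$ is within distance $2D$. Hence the chosen $x$ has $\gamma:=c(x,z)\ge\theta^2-2\tau\ge\theta^2/2$.

The formula which rounds $\gamma X$ to $\mathcal A$ has at most $m$ more gates than $\phi$, and its risk is at most $1-\gamma^2\mathbb EX^2+H^{-2}$. The risk of $\phi$ is at least $1-\gamma^2\mathbb EX'^2$. By the choice of $\phi$,
$$\gamma^2\,\mathbb E(X-X')^2=\gamma^2(\mathbb EX^2-\mathbb EX'^2)\le(m+3)/H^2.$$
The pair $(\phi,\psi)$ is less noisy than $\psi$. So Lemma 4.1(2) gives, for all $\rho$,
$$V_\rho(W)-V_\rho(\phi)\ \le\ \frac{3m}H+\frac{3\sqrt{m+3}}{\gamma H}\ \le\ \frac{18m\Lambda^2}{H}\ \le\ \frac{\eta^3\theta^2}8.$$
Lemma 4.3 now yields $\phi\succeq L_\eta W$, which is $(A_{j+1})$. ∎

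**Theorem 6.3.** Let $\Lambda$ be adequate, and assume the event of Lemma 6.2. For every internal edge $e$ with $I(e)\ge1/k$, there are at most $2Nm$ disjoint known clades $B_i$ such that
$$I\big(e;(\phi_{B_i})_i\big)\ge I(e)/16.$$
Each $B_i$ lies on one side of $e$ and contains a taxon within $D+\delta_0+\delta$ of $e$.

*Proof.* Take the points of Corollary 5.3. Use singletons for those which are taxa, and apply $(B_J)$ to the others. Since $s_J=13\delta$ and $J\delta/2\ge3\Lambda$, each channel in the corollary is replaced by a less noisy one. Apply Lemma 4.1(1). ∎

## 7 A Partial Quartet Oracle Using Additional Taxa.

A *panel* is a list of $r$ disjoint known clades $B_i$, where $4\le r\le M$, with a representative $x_i\in B_i$ for each. Its data at a site are $Y=((\sigma_{x_i},\phi_{B_i}))_{i\le r}$.

A *panel model* is a binary CFN tree on the representatives, with changing probabilities in $[0,1/2]$, and with an extra $\mathcal A$-valued output at each leaf. Given the states on the tree, these outputs are independent. The law of each depends, in an arbitrary way, on the states of its leaf and of that leaf's parent.

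The true law of $Y$ is a panel model on every binary resolution of $T(\{x_i\})$. Indeed, the edge defining $B_i$ lies on the pendant path of $x_i$ in this tree. This holds whether or not the summaries are informative.

Let $K=20Mk|\mathcal A|$. A *grid model* is a panel model all of whose parameters are multiples of $1/K$. Let $\Xi$ be the number of pairs consisting of a panel and a grid model for it, and set $\Gamma=2\ln(3nk\Xi)+1$. Then $\Gamma\le\Lambda^{O(1)}$.

**The Partial Quartet Oracle:** Return $aa'|bb'$ if, for some panel having these four taxa as representatives, the following holds on the last batch. The best log-likelihood among grid models displaying $aa'|bb'$ exceeds the best among the other grid models by more than $\Gamma$.

**Lemma 7.1.** With probability at least $1-1/(3nk)$, both of the following hold.

1. The oracle returns only quartets displayed by $T$.
2. It returns a displayed quartet whenever some panel, having its four taxa as representatives, has a true law $P$ with $k'h(P,P')^2\ge2\Gamma$ for all panel models $P'$ not displaying it.

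*Proof.* Let $\ell$ denote log-likelihood. The mean of $\exp((\ell(P')-\ell(P))/2)$ is $(1-h(P,P')^2/2)^{k'}$. By Markov's inequality and a union bound, with the stated probability,
$$\ell(P')-\ell(P)\le\Gamma-1-k'h(P,P')^2$$
for all panels and all grid models $P'$.

On any binary resolution of the true tree, the true parameters can be rounded to the grid so that each transition probability keeps at least a fraction $1-|\mathcal A|/K$ of its value. A complete history of the batch involves at most $3Mk$ transitions. Hence the rounded model has log-likelihood at least $\ell(P)-\ln2$.

If $T$ does not display the quartet, then some resolution does not display it either, so the tested difference is less than $\Gamma$. Under the hypothesis of part 2, the difference is at least $2\Gamma-(\Gamma-1)-\ln2>\Gamma$. ∎

The next lemma shows that information about $e$ separates the truth from *every* model with the wrong quartet, whatever its other edges are.

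**Lemma 7.2.** Let a panel of size $r$ have true law $P$, and suppose that all correlations between its representatives are at least $\vartheta$. Let $aa'|bb'$ be a quartet of representatives across $e$. Then every panel model $P'$ which does not display this quartet satisfies
$$\sqrt{I(e;Y)}=O\big(r\,\vartheta^{-4}\,h(P,P')\big).$$

*Proof.* Write $h=h(P,P')$ and $\kappa=6rh/\vartheta^2$. We may assume that $\kappa\le1$. Let $T_0$ be the true tree on the representatives, and let $T'$ be the tree of $P'$. Since $\|P-P'\|_1\le2h$, correlations between representatives in $T'$ are at least $\vartheta/2$. Their distances in the two trees differ by at most $t=2h/\vartheta$.

*A common decomposition.* By the facts in Section 2, every edge of $T_0$ of weight greater than $2t$ gives a split of $T'$. So the edge of $T_0$ containing $e$ has weight at most $2t$. Let the *core* be its component in the forest of internal edges of weight at most $2t$. The core has total weight at most $2rt\le\kappa$.

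The edges leaving the core divide the representatives into *blocks*, which are clades of both trees. The taxa $a,a',b,b'$ lie in distinct blocks, since otherwise $T'$ would display the quartet. Choose a taxon $y_j$ in each block, with $(y_1,\dots,y_4)=(a,a',b,b')$. Let $z_j$ and $z_j'$ be the vertices from which block $j$ hangs in $T_0$ and in $T'$.

In either tree, this vertex is the parent of $y_j$ in the tree induced on the chosen taxa. Its distance from $y_j$ is therefore the minimum of $\frac12(d(y_j,y_i)+d(y_j,y_l)-d(y_i,y_l))$ over distinct $i,l\ne j$. Hence this distance differs between the trees by at most $3t/2$. It follows that $d(y_i,z_j)$ differs by at most $5t/2$, and $d(z_i,z_j)$ by at most $4t$. In particular, any two of the $z_j'$ are within distance $(2r+4)t\le\kappa$.

Let $\mu_j^\pm$ and $\nu_j^\pm$ be the laws of the data of block $j$, given the state at $z_j$ and at $z_j'$ respectively. For a function $g$ of these data and $i\ne j$,
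$$\mu_j^\pm(g)=\mathbb E\big[g\cdot(1\pm\sigma_{y_i}/c(y_i,z_j))\big],$$
and the same formula holds in $T'$. The two reciprocal correlations differ by at most $10t/\vartheta$. Consequently
$$\|\mu_j^\pm-\nu_j^\pm\|_1\le4h/\vartheta+20h/\vartheta^2\le\kappa. \tag{8}$$

*A test statistic.* Norms of functions below are taken under $P$, except that $\|\cdot\|_\infty$ is the maximum over all outcomes. For some sign $s$, the event $G_0=\{\sigma_u=s,\sigma_v=-s\}$ satisfies $\|\Pr(G_0\mid Y)\|_2\ge\frac12\sqrt{I(e;Y)}$.

Put $(s_1,\dots,s_4)=(s,s,-s,-s)$. Let $G$ be the event that $\sigma_{z_j}=s_j$ for all $j\le4$, and let $Q=\Pr(G\mid Y)$, with $Q=0$ off the support of $P$. The event $G_0\setminus G$ requires a change on $e$ and another change in the core, so its probability is at most $\kappa^2$. Thus
$$\|Q\|_2\ge\tfrac12\sqrt{I(e;Y)}-\kappa. \tag{9}$$

For $j\le4$, let $R_j$ be the operator which integrates the data of block $j$ against $\mu_j^{-s_j}$. Put $\beta_j=\frac12(1-s_j\sigma_{y_j}/c(y_j,z_j))$. Then $|\beta_j|\le1/\vartheta$, $\mu_j^{s_j}(\beta_j)=0$ and $\mu_j^{-s_j}(\beta_j)=1$. Define
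$$F=\prod_{j=1}^4(\mathrm{Id}-\beta_jR_j)\,Q.$$
The four factors commute. Integrating $F$ against $\mu_j^{-s_j}$ in block $j$ gives zero identically. Integrating against $\mu_j^{s_j}$ removes the $j$th factor. Conditioning on the states in the core, we obtain
$$\mathbb E_PF=\mathbb E_P[Q\,\mathbf 1_G]=\|Q\|_2^2. \tag{10}$$

With the other blocks fixed, $Q$ is a nondecreasing function of the likelihood ratio $\mu_j^{s_j}/\mu_j^{-s_j}$. Its integral against $\mu_j^{-s_j}$ is therefore at most its integral against $\mu_j^{s_j}$. Apply this one block at a time. For $A\subseteq\{1,2,3,4\}$, it shows that $(\prod_{j\in A}R_j)Q$ lies between 0 and the conditional mean of $Q$ given the core states and the blocks outside $A$. Its norm is thus at most $\|Q\|_2$. Expanding the product gives, with $b_0=(2/\vartheta)^4$,
$$\|F\|_2\le b_0\|Q\|_2,\qquad\|F\|_\infty\le b_0. \tag{11}$$

*The statistic under $P'$.* Condition on the states at all the $z_j'$ and on the data outside blocks $1,\dots,4$. Let $A=\{j\le4:\sigma_{z_j'}\ne s_j\}$. For $j\in A$, we may replace $\nu_j^{-s_j}$ by $\nu_j^{-s_j}-\mu_j^{-s_j}$ without changing the integral of $F$. By (8), the conditional mean of $F$ is at most $b_0\kappa^{|A|}$ in absolute value.

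If $|A|=1$, then the four states are not all equal, which has probability at most $3\kappa$. The tree $T'$ displays $ab|a'b'$ or $ab'|a'b$. So $A=\emptyset$ requires changes along two disjoint paths, each of weight at most $\kappa$, which has probability at most $\kappa^2$. Hence $|\mathbb E_{P'}F|\le5b_0\kappa^2$.

Finally, $|P-P'|\le|\sqrt P-\sqrt{P'}|\,(2\sqrt P+|\sqrt P-\sqrt{P'}|)$. By Cauchy–Schwarz,
$$|\mathbb E_PF-\mathbb E_{P'}F|\le2h\|F\|_2+h^2\|F\|_\infty.$$
Together with (10) and (11), this gives $\|Q\|_2^2\le b_0(2h\|Q\|_2+6\kappa^2)$. Therefore $\|Q\|_2\le2b_0h+\sqrt{6b_0}\,\kappa=O(r\vartheta^{-4}h)$, and (9) completes the proof. ∎

## 8 Sequence Length Requirements.

### 8.1 The Upper Bound

**Theorem 8.1.** There is an absolute constant $C$ such that the following holds for every CFN tree and every integer $\Lambda\ge\max\{8,\ln(nk)\}$. With probability at least $1-1/(nk)$, Reconstruct$(\Lambda)$ reports no false edge and, provided that $\Lambda\ge\exp(2D+2)$, reports every internal edge with $kI(e)\ge\Lambda^C$.

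*Proof.* Assume the events of Lemmas 3.2 and 7.1, and that of Lemma 6.2 if $\Lambda$ is adequate. All collected quartets are then displayed, so no false edge is reported.

Suppose that $\Lambda\ge\exp(2D+2)$ and $kI(e)\ge\Lambda^C$. Then $\Lambda$ is adequate. By Lemma 3.1, it suffices to show that every tight quartet $aa'|bb'$ across $e$ lies in the closure. If its central path has weight at least $\varepsilon$, it is collected in step 1. Otherwise, $e$ has weight less than $\varepsilon$, and all four taxa are within $2D+1$ of $u$.

Take the clades of Theorem 6.3. If one of them contains two of the four taxa, then the quartet lies across a split certified in step 1, and we are done. If not, add as singletons those of the four taxa which lie in none of the clades. Make the four taxa representatives, and represent each remaining clade by the nearby taxon given in Theorem 6.3.

This is a panel whose representatives are pairwise within distance $4D+2$, so we may take $\vartheta=\Lambda^{-4}$. Its data satisfy $I(e;Y)\ge I(e)/16$. By Lemma 7.2, every panel model not displaying the quartet has
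$$k'h(P,P')^2\ \ge\ kI(e)\,\Lambda^{-O(1)}.$$
The implied constant does not depend on $C$, so this is at least $2\Gamma$ for large $C$. By Lemma 7.1, the oracle returns the quartet. ∎

**Theorem 8.2.** There are an absolute constant $C'$ and an algorithm, whose only input is the alignment, with the following property. On every CFN tree $T$, with probability at least $1-1/n$, it reports no false edge and reports every internal edge $e$ satisfying
$$k\ \ge\ \big(\exp(\mathrm{depth}(T))\ln(nk)\big)^{C'}\big/\,I(e).$$

*Proof.* Run Reconstruct$(\Lambda)$ for all powers of two with $\max\{8,\ln(nk)\}\le\Lambda\le k$, and report the union of the outputs. There are at most $k$ runs, so with probability at least $1-1/n$ all of them satisfy Theorem 8.1. For large $C'$, the edge $e$ is reported by the run with the least power of two exceeding $\max\{\exp(2D+2),\ln(nk)\}$. ∎

### 8.2 The Lower Bound

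**Theorem 8.3.** Every internal edge of every CFN tree satisfies $k^*(T,e)\ge1/(18I(e))$. Hence the algorithm of Theorem 8.2 is edge-optimal fast converging.

*Proof.* Let $P$ be the law of a site on $T$, and let $P_0$ be its law after $e$ is contracted. Then $P_0$ is $P$ conditioned on no change along $e$. With $\pi=\Pr(\sigma_u\ne\sigma_v\mid\sigma_S)$, Bayes' rule gives $P_0/P=(1-\pi)/(1-p_e)$. Therefore
$$\mathrm{KL}(P_0\|P)\le\chi^2(P_0\|P)=\mathrm{Var}(\pi)/(1-p_e)^2\le4I(e).$$
By Pinsker's inequality, the two laws of $k$ sites are within total variation $\sqrt{2kI(e)}$. A reliable algorithm reports $e$ with probability at most $1/3$ on the contracted tree. If it does so with probability at least $2/3$ on $T$, then $2kI(e)\ge1/9$. ∎

**Note:** An exponential factor in the depth is needed in (2). Suppose that a taxon $x$ is attached to $u$ by an edge of weight $s\ge1$. Reattaching it to $v$ destroys the split of $e$ and preserves the law of the other taxa. Given those taxa, the mean of $\sigma_x$ changes by at most $2\exp(-2s)\Pr(\sigma_u\ne\sigma_v\mid\sigma_{S\setminus\{x\}})$, and in both trees it is at most $\exp(-2)$ in absolute value. The divergence per site is thus $O(\exp(-4s)I(e))$. The same argument as above gives $k^*(T,e)=\Omega(\exp(4s)/I(e))$. If the rest of the tree has bounded depth, then $s=\Theta(D)$.

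### 8.3 Reconstructing Edges Below the Inverse-Square Bound

**Proposition 8.4.** Suppose that on each side of $e$ there is a subtree, containing the endpoint of $e$, from which at least $2\exp(4D)\ln(1/p_e)$ edges other than $e$ leave. If these two subtrees have total weight $t$, then
$$I(e)\ge\frac{p_e^2}{4(3p_e+t)}.$$

*Proof.* Choose a nearest taxon beyond each leaving edge. Estimate $\sigma_u$ and $\sigma_v$ by majority votes on their own sides, with random tie-breaking. If no change occurs in a subtree, Hoeffding's inequality bounds the error of its vote by $p_e$. So the event $G$ that the two votes disagree has probability at most $3p_e+t$.

The two errors are independent of each other and of the change on $e$, and each has probability at most $1/2$. Hence $\Pr(G,\ \sigma_u\ne\sigma_v)\ge p_e/2$. By Cauchy–Schwarz, this probability is at most $\sqrt{I(e)\Pr(G)}$. ∎

For example, let $T$ have bounded depth, and let $e$ have small weight $w$. Suppose that $e$ lies inside a rapid radiation: each side begins with a connected set of at least $2\exp(4D)\ln(1/p_e)$ internal edges of weight $O(w)$. These edges may be arbitrarily shorter than $e$, and arranged in any way. Then $I(e)=\Omega(w/\log(1/w))$. So $e$ is recovered from $w^{-1}\mathrm{polylog}(n/w)$ sites, whereas (1) asks for order $w^{-2}\log n$.

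## 9 Complexity Analysis.

Steps 1 and 4 of Reconstruct$(\Lambda)$ take polynomial time. A run may be abandoned if it meets incompatible splits, since this happens only on a failure event. Step 2 enumerates at most $\exp(\Lambda^{O(1)})$ formulas per clade and round. Step 3 enumerates at most $\exp(\Lambda^{O(1)})$ panels and grid models. Since $nk\le\exp(\Lambda)$, one run takes time $\exp(\Lambda^{O(1)})$.

If an upper bound on the depth is supplied, a single run suffices. An incorrect bound does not affect the guarantee against false edges. For a bound of $O(\log\log n)$ and $k$ polynomial in $n$, the running time is quasi-polynomial. The parameter-free algorithm of Theorem 8.2, as stated, takes time $\exp(k^{O(1)})\cdot\mathrm{poly}(n)$. The constants have not been optimized, and the algorithm is not proposed for practical use.
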